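# The Price of Double Sampling in PAC-Bayesian Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds turn the Bellman residual of a value function into a certificate on its error. They require a variance correction, which must be known or obtained by drawing two successors of each sampled state. This paper determines, up to universal constants, the best certificate that this information supports. For horizon $H$, $n$ sampled states, confidence $1-\delta$, divergence $K$ from the prior and scaled Bellman residual $B$, its size is

$$B+\sqrt{\frac{H^3\,(BK+\log(1/\delta))}{n}}+\frac{H^2K}{n},$$

truncated at one. The lower bound applies to every valid certificate, even one given both the exact variance and double samples. Either suffices for the upper bound. We also allow $2\le q\le H$ adaptively chosen transitions per sampled state, and show that certifying an exact value function to accuracy $\epsilon$ takes $\Theta(H^3\log(1/\delta)/(q^2\epsilon^4))$ simulator calls. Double sampling is therefore wasteful by a factor of order $H^2$.

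## 1 Introduction

An estimated value function is more useful when it comes with a computable guarantee on its error. The usual route to such a guarantee is the Bellman residual. A squared temporal difference, however, mixes this residual with the variance of the transition (Baird, 1995; Antos et al., 2008). The two can be separated if the variance is known, or if two successors are drawn from the same state.

Fard, Pineau and Szepesvári (2011) combined this idea with PAC-Bayesian analysis. Their certificate holds for all posteriors at once, whether or not the prior is correct. With values normalized to $[-1,1]$ and $H=1/(1-\gamma)$, its deviation term has order $H^2\sqrt{(K+\log(n/\delta))/n}$. Zitouni et al. (2026) point out that the resulting sample size grows as $H^4$. They avoid this by certifying a different quantity, the expected return.

Other work addresses neighbouring questions. Selection methods compare candidates without double sampling (Xie and Jiang, 2021; Liu et al., 2025; van der Laan et al., 2026), but their guarantees depend on the unknown quality of the best candidate. The confidence regions of Khamaru et al. (2022) use samples from every state of a finite process. The lower bounds of Mou et al. (2020) and Duan et al. (2021) concern estimation.

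The closest precedents are in regression, which corresponds to $H=1$. There, honest confidence balls have squared radius of order $n^{-1/2}$ plus the estimation rate (Li, 1989; Nickl and van de Geer, 2013). Known variance or repeated measurements can decide whether adaptive confidence sets exist (Carpentier et al., 2018). These results do not say how the horizon interacts with the prior and the residual.

This paper gives matching upper and lower bounds on that interaction, to our knowledge the first. The table shows the resulting sample sizes for a small target squared error $\epsilon^2$, with $L=\log(1/\delta)$.

| Task | Sampled states |
|---|---|
| Estimate to error $O(\epsilon^2)$, when $B\le\epsilon^2$ | $O(H(K+L)/\epsilon^2)$ |
| Certify, when $B=0$ | $\Theta(H^2K/\epsilon^2+H^3L/\epsilon^4)$ |
| Certify, when $B\le\epsilon^2/2$ | $\Theta(H^3K/\epsilon^2+H^3L/\epsilon^4)$ |
| Certify with the bound of Fard et al. | $\tilde O(H^4(K+L)/\epsilon^4)$ |

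We then determine how the term $H^3L/\epsilon^4$ decreases when more than two transitions may be simulated from each sampled state.

## 2 Background and Notation

A fixed policy $\pi$ defines a *Markov reward process* with kernel $P$, mean reward $r$, discount $\gamma$ and value function $V^\pi$. Norms and inner products are taken in $L^2(\rho)$, where $\rho$ is a stationary distribution. Write $p=1-\gamma$ and $H=1/p$.

We normalize rewards so that $|R|\le p$. The *candidates* form a countable set $\mathcal F$ of functions into $[-1,1]$. For rewards in $[0,R_{\max}]$ and candidates in $[0,HR_{\max}]$, multiply all squared errors by $(HR_{\max})^2/4$.

For a transition $(X,R,X')$ with $X\sim\rho$, define

$$\Delta_V=R+\gamma V(X')-V(X),\qquad b_V=r+\gamma PV-V,\qquad \Gamma(V)=\mathbb E\Delta_V^2-\|b_V\|^2 .$$

Here $b_V$ is the Bellman residual and $\Gamma$ is the variance term. Since $P$ does not increase the norm, the error $\varepsilon^2(V)=\|V-V^\pi\|^2$ is at most $H^2\|b_V\|^2$.

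Fix a prior $\mu_0$ on $\mathcal F$. For a distribution $\mu$ on $\mathcal F$, let $\mu G=\int G(V)\,d\mu(V)$, and put

$$B(\mu)=H^2\mu\|b_V\|^2,\qquad K(\mu)=\mathrm{KL}(\mu,\mu_0).$$

We consider three kinds of data.

- *Known variance:* $n$ independent transitions, together with the values of $\Gamma$ on the linear span of $\mathcal F$.
- *Double sampling:* $n$ independent states from $\rho$, each with two conditionally independent draws of the reward and successor.
- *$q$-limited simulation:* $n$ adaptively chosen calls. A call either starts a new tree at a fresh state from $\rho$, or draws a fresh transition from any node of an existing tree. Each tree may contain at most $q$ transitions.

A *certificate* is a possibly randomized rule that receives the state space, $\gamma$, $\mathcal F$, $\mu_0$ and the data, and returns numbers $U(\mu)$. For every process it must satisfy

$$\mathbb P\big(\mu\varepsilon^2\le U(\mu)\text{ for all }\mu\big)\ge1-\delta .$$

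Theorem 3 of Fard et al. gives such a rule for known variance. We write $U(V)$ when $\mu$ is the point mass at $V$. Throughout, $\delta\le1/100$ and $L=\log(1/\delta)$, so that $\log2\le L/6$. The letters $c,C$ denote positive universal constants that may change between uses.

## 3 A general lower bound

We first reduce certification to a testing problem in which part of the state is hidden. The certificate sees the whole state, but on a large state space an arbitrary naming of states conceals the hidden part. Related birthday arguments appear in Mou et al. (2020).

**Theorem 1.** *Let $M_0,\dots,M_D$ be irreducible processes on a finite set, each state of which has a designated visible part. Suppose their common deterministic reward and the candidates $V_1,\dots,V_D$ depend only on the visible part. Assume that:*

1. *$\Gamma$ is the same on the span of the candidates under all the processes;*
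2. *under $M_0$, every candidate has $\varepsilon^2(V_i)\ge e_0$;*
3. *under $M_j$, $j\ge1$, we have $H^2\|b_{V_j}\|^2\le B$;*
4. *for every permitted way of collecting data that uses only visible parts, the laws $Q_j$ of the visible data satisfy $\mathrm{KL}(\bar Q,Q_0)\le L/6$, where $\bar Q=D^{-1}\sum_{j\ge1}Q_j$.*

*Then for every certificate, even one given $\Gamma$, there are a finite irreducible process, a class with uniform prior, and a point mass $\mu$ such that*

$$K(\mu)=\log D,\qquad B(\mu)\le B,\qquad \mathbb P(U(\mu)\ge e_0)\ge1/2 .$$

The proof is in the appendix, as are the proofs of the lemmas below.

## 4 Application to RL

Assume $\gamma\ge1/2$. We apply Theorem 1 to a family of processes that cycle through three stages. Its parameters are an integer $D\ge1$, an index $j\in\{0,\dots,D\}$, and

$$\alpha\in[0,\gamma],\quad \tau\in(0,1],\quad \theta\in[0,\tfrac12],\quad \beta,a_{\mathsf s},a_{\mathsf f}\in[0,\tfrac13],\quad p_{\mathsf s}=p,\quad p_{\mathsf f}\in[p,1].$$

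**Waiting stage.** A state consists of a type $t\in\{\mathsf s,\mathsf f\}$, slow or fast, and signs $\sigma_0,\dots,\sigma_D$. Only the stage is visible. The process stays put with probability $1-p_t$. Otherwise it exits to a vector of signs $(y,w_0,\dots,w_D)$, whose density relative to the uniform distribution is

$$\big(1+\sigma_j(\beta w_j-a_ty)\big)\prod_{i\ne j}(1+\beta\sigma_iw_i).\tag{1}$$

**Cue stage.** The state $(y,w)$ is visible except for $w_0$. The process stays put with probability $\alpha$. Otherwise it exits to a sign $z$ with mean $(y+\theta w_j)/2$.

**Payoff stage.** The state $z$ is visible and pays $pz$. All other rewards are zero. The process stays put with probability $\gamma$. Otherwise it exits to a uniformly random waiting state.

Put

$$g=\frac{\gamma(1-\alpha)}{1-\gamma\alpha}\in[\tfrac13,\gamma],\qquad v=\frac{g}{2(1+\gamma)}\in[\tfrac1{12},\tfrac14].$$

For $1\le i\le D$, the candidate $V_i$ equals $0$ on waiting states, $v(y+\tau w_i)$ on cue states, and $z/(1+\gamma)$ on payoff states.

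**Lemma 2.** *These processes are irreducible and have the following properties.*

*(a) The stationary distribution is uniform within the slow, fast, cue and payoff states. These groups have masses $u$, $up/p_{\mathsf f}$, $2up/(1-\alpha)$ and $2u$, where $u\in[1/6,1/3]$.*

*(b) Every candidate has $\varepsilon^2(V_i)\ge c(a_{\mathsf s}-\theta\beta)^2$.*

*(c) If $j\ge1$ and $a_{\mathsf s}=a_{\mathsf f}=\tau\beta$, then $\|b_{V_j}\|\le(1-\gamma\alpha)v|\tau-\theta|$.*

*(d) Fix $D,\alpha,\tau,\beta,p_{\mathsf f}$, and set*

$$\Phi=\sum_tp_ta_t^2+\frac{2(1-\alpha)\theta^2}{g^2},\qquad \Psi=\frac{2\alpha\theta}{g}-\beta\sum_tp_ta_t .$$

*Among processes with $j=0$ or $\Psi=0$, the values of $\Gamma$ on the span of the candidates depend only on $\Phi$.*

A double sample shows the hidden bias of a waiting state only when both successors exit. When $p_{\mathsf f}=1$, the rare fast states produce most such events and mask the slow ones. Heavy elements play a similar role in lower bounds for closeness testing (Batu et al., 2013). A large bias on the slow states then looks like a bias about $\sqrt H$ times smaller on all waiting states. The smaller bias is harmless if one of the cues cancels it, and with many cues the data cannot tell whether one does.

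**Lemma 3.** *Let $p_{\mathsf f}=1$, $a=\tau\beta$ and $\eta=a\sqrt{1+H}\le1/3$. For $j\ge1$, let $M_j$ have index $j$ and $a_{\mathsf s}=a_{\mathsf f}=a$. Let $M_0$ have index $0$, $a_{\mathsf s}=\eta$ and $a_{\mathsf f}=0$. All other parameters are shared. For $n$ double samples,*

$$\mathrm{KL}(\bar Q,Q_0)\le\log\Big(1+\frac{e^{n\chi}-1}{D}\Big),\qquad \chi=p\,(2\tau^2\beta^4+16\theta^2).$$

With a single candidate, the masking also defeats adaptive simulation.

**Lemma 4.** *Let $2\le q\le H$. For every certificate using $q$-limited simulation and $\Gamma$, there is a finite irreducible process with $\mathcal F=\{V^\pi\}$ on which, with probability at least $1/2$,*

$$U(V^\pi)\ge c\min\Big\{1,\sqrt{\frac{H^3L}{q^2n}}\Big\}.$$

These lemmas give the main result.

**Theorem 5.** *Let $\gamma\ge1/2$, $n\ge1$, $K\ge0$ and $B\in[0,1]$. Consider any certificate that receives $n$ double samples and $\Gamma$. There are a finite irreducible process, a finite class with uniform prior, and a point mass $\mu$ with $K(\mu)\le K$ and $B(\mu)\le B$, such that with probability at least $1/2$,*

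$$U(\mu)\ge c\min\Big\{1,\;B+\sqrt{\frac{H^3(BK+L)}{n}}+\frac{H^2K}{n}\Big\}.$$

*Proof.* It suffices to prove the bound separately for each of $B$, $\sqrt{H^3L/n}$, $H^2K/n$ and $\sqrt{H^3BK/n}$.

For the first, take one state with zero reward and the single candidate $\sqrt B$. Both its error and its scaled residual equal $B$. The second follows from Lemma 4 with $q=2$ and $3n$ calls.

For the other two, assume $K>0$ and use the processes of Lemma 3 with $D=\lfloor e^K\rfloor$. They share the value of $\Phi$, because $p\eta^2=(1+p)a^2$. We will choose parameters with

$$\frac{2\alpha\theta}{g}=(1+p)\tau\beta^2,\qquad \theta\le\tau,\qquad \eta\le\tfrac13,\qquad n\chi\le K.\tag{2}$$

The equality gives $\Psi=0$ in every $M_j$ with $j\ge1$, so condition 1 of Theorem 1 holds. Since $\theta\beta\le a\le\eta/\sqrt3$, Lemma 2(b) gives condition 2 with $e_0=cH\tau^2\beta^2$. Since $D>e^K-1$, Lemma 3 bounds the divergence by $\log2$, which gives condition 4.

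*The term $H^2K/n$.* Take

$$\alpha=\frac1{100},\qquad \beta^2=\frac{2\alpha}{g(1+p)}\in\Big[\frac1{75},\frac3{50}\Big],\qquad \theta^2=\tau^2=\min\Big\{\frac{HK}{17n},\frac1{2H}\Big\}.$$

Then $\chi\le17p\tau^2$ and $\eta^2\le\beta^2$, so (2) holds. By Lemma 2(c), $V_j$ has zero residual under $M_j$. Finally, $e_0\ge c\min\{1,H^2K/n\}$.

*The term $\sqrt{H^3BK/n}$.* We may assume $B\ge HK/n$, since otherwise the preceding term is larger. Take

$$\alpha=\gamma,\quad \tau=\sqrt B,\quad \beta^2=\frac1{14}\min\Big\{\sqrt{\frac{HK}{nB}},\frac1{HB}\Big\},\quad \theta=\frac{1+p}{2(1+\gamma)}\,\tau\beta^2 .$$

Here $g=\gamma/(1+\gamma)$, $\beta^2\le1/14$ and $\theta\le\tau\beta^2/2$. Thus $\chi\le6pB\beta^4$ and $\eta^2\le3/28$, so (2) holds. Lemma 2(c) gives $H\|b_{V_j}\|\le(1+\gamma)v\tau\le\sqrt B$. Finally, $e_0\ge c\min\{1,\sqrt{H^3BK/n}\}$. □

The three statistical terms have different sources. The term $\sqrt{H^3L/n}$ is paid even when the prior is concentrated on $V^\pi$. The term $H^2K/n$ is paid when $V^\pi$ is one of many candidates. The cross term is paid when the good candidate is only approximately correct.

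### 4.1 A matching certificate

Empirical residuals of nearby candidates share most of their fluctuation. We therefore measure them relative to a pilot estimate and pay for the shared part once, as Mhammedi et al. (2019) do in supervised learning. The relevant distance is the quadratic form $\mathcal E(f)=\langle f,(I-\gamma P)f\rangle$. It satisfies $\mathcal E(f)\ge p\|f\|^2$, and by stationarity

$$\mathbb E\big(f(X)-\gamma f(X')\big)^2=\mathbb E\big(\gamma f(X)-f(X')\big)^2=2\mathcal E(f)-(1-\gamma^2)\|f\|^2 .\tag{3}$$

**Lemma 6.** *From $m$ independent transitions one can construct $\hat V$, with $|\hat V|\le1$, such that for any $x\ge1$, with probability at least $1-e^{-x}$, for all $\mu$,*

$$\mu\,\mathcal E(V-\hat V)\le C\Big(pB(\mu)+\frac{K(\mu)+x}{m}\Big).$$

In particular, $\|\hat V-V^\pi\|^2\le C\big(B(\mu)+H(K(\mu)+x)/m\big)$, which is the first row of the table. The pilot is a penalized tournament. It uses differences of candidates as test functions, following van der Laan et al. (2026), and antisymmetric comparisons, as in Baraud et al. (2017).

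Let $m=\lfloor n/2\rfloor$ and $L'=\log(9/\delta)$. If $m<256H^3L'$, set $U\equiv4$. Otherwise construct $\hat V$ from $m$ observations, and let $\mathbb E_m$ be the average over $m$ others.

With known variance, put $\ell_V=\Delta_V^2$ and $\hat{\mathcal B}(V)=\mathbb E_m\ell_V-\Gamma(V)$. With double sampling, let $\ell_V$ be the product of the two temporal differences and put $\hat{\mathcal B}(V)=\mathbb E_m\ell_V$. Let $\lambda_0=\sqrt{HL'/m}$, and let $\Lambda$ be the set of its integer multiples in $(0,1/16]$. Define

$$\mathrm{pen}(\mu)=\min_{\lambda\in\Lambda}\Big\{\lambda\,\mu\mathbb E_m(\ell_V-\ell_{\hat V})^2+\frac{K(\mu)}{\lambda m}\Big\}+\lambda_0\mathbb E_m\ell_{\hat V}^2+\frac{2L'}{\lambda_0m},$$

$$U(\mu)=\min\big\{4,\;H^2\big(\mu\hat{\mathcal B}+\mathrm{pen}(\mu)\big)\big\}.$$

**Theorem 7.** *Let $\gamma\in[0,1)$. With either known variance or double sampling, with probability at least $1-\delta$, for all $\mu$,*

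$$\mu\varepsilon^2\le U(\mu)\le B(\mu)+C\Bigg(\sqrt{\frac{H^3\big(B(\mu)K(\mu)+L\big)}{n}}+\frac{H^2K(\mu)}{n}\Bigg).$$

The proof is in the appendix. The certificate does not need to know $B(\mu)$, and it matches Theorem 5 in all parameters at once. By Jensen's inequality it also bounds the error of the posterior mean.

## 5 Beyond Double Sampling

A simulator that can draw two successors can usually do more. It may draw further successors, extend them into trajectories, or return to a state after a surprising transition. For certifying one exact value function, the next result shows that two equal rollouts are as good as any such strategy.

**Theorem 8.** *Let $2\le q\le H$. With $q$-limited simulation and without $\Gamma$, there is a certificate such that with probability at least $1-\delta$, for all $\mu$,*

$$U(\mu)\le B(\mu)+C\Bigg(\sqrt{\frac{H^3\big(B(\mu)K(\mu)+L\big)}{q^2n}}+\frac{H^2K(\mu)}{qn}\Bigg).$$

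*For $\epsilon\le c$, the number of calls needed for a certificate to return $U(V^\pi)\le\epsilon^2$ with probability at least $2/3$, whenever $\mathcal F=\{V^\pi\}$, is*

$$\Theta\Big(\frac{H^3L}{q^2\epsilon^4}\Big),$$

*whether or not $\Gamma$ is given.*

*Proof.* Let $h=\lfloor q/2\rfloor$, and run two rollouts of length $h$ from each of $\lfloor n/(q+1)\rfloor$ sampled states. These are double samples of the $h$-step process. That process has the same $\rho$ and $V^\pi$, discount $\gamma^h$, and rewards bounded by $1-\gamma^h$.

Its horizon is $1/(1-\gamma^h)\le2H/h\le6H/q$. Its residual is $\sum_{i<h}\gamma^iP^ib_V$, with norm at most $(1-\gamma^h)H\|b_V\|$, so $B(\mu)$ does not increase. Theorem 7 now gives the upper bound. If $n\le q$, the constant certificate $4$ suffices. The lower bound is Lemma 4. □

Double sampling thus needs order $H^3L/\epsilon^4$ calls, as does any fixed number of transitions per sampled state. Two rollouts of length about $H/2$ need only order $HL/\epsilon^4$ calls in total.

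## 6 Discussion

This paper identifies how far the bound of Fard et al. (2011) can be improved for independently sampled states. The factor $H^2$ in front of the square root can be reduced to $H^{3/2}$, and the divergence under the root can be weighted by the residual. A term $H^2K/n$ must remain. Knowing the variance exactly is, in the worst case, no better than double sampling, and having both is no better than having one.

The results also separate using a prior from verifying the outcome. One nat of divergence costs at most order $H/\epsilon^2$ samples in estimation. In certification it costs $H^2/\epsilon^2$ when the good candidate is exact, and $H^3/\epsilon^2$ when its scaled residual is comparable to the target.

Our hard instances have many more states than samples, as in continuous domains. The upper bounds assume independent starting states, whereas Fard et al. allow mixing sequences. We have not optimized constants or computation. For $q>2$ we prove that the confidence term of Theorem 8 is optimal, and leave the optimality of its divergence terms open.

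## 7 Appendix

### 7.1 Proof of Theorem 1

Attach to each state a label in $\{1,\dots,N\}$, with $N\ge3n$, and redraw it uniformly at every step. Call the set of labelled states with a given visible part a *fibre*. For a permutation $\Pi$ that preserves every fibre, let $M_j^\Pi$ be the labelled process with its states renamed by $\Pi$. It is irreducible, and conditions 1–3 still hold. Give the candidates the uniform prior.

Run the certificate on $M_j^\Pi$ with $\Pi$ uniformly random. At most $3n$ states are drawn, so their labels are distinct except with probability at most $\xi=9n^2/N$. While they are distinct, each new name is uniform among the unused points of its fibre. The run can therefore be imitated, within total variation $\xi$, by a procedure that sees only visible parts and invents the names itself. By condition 1, this procedure is the same for all $j$.

Let $A$ be the event $\min_iU(V_i)<e_0$. Validity and condition 2 give $Q_0(A)\le\delta+\xi$ for the imitation. The data-processing inequality and condition 4 give

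$$\bar Q(A)\log\frac1{\delta+\xi}\le\mathrm{KL}(\bar Q,Q_0)+\log2\le\frac L3 .$$

For large $N$ we obtain $\bar Q(A)+\xi\le1/2$. Hence $A$ has probability at most $1/2$ under some fixed $M_j^\Pi$ with $j\ge1$. Take $\mu$ to be the point mass at $V_j$. □

### 7.2 Proof of Lemma 2

All exit probabilities and densities are positive, so the processes are irreducible.

(a) Averaging (1) over $\sigma$ gives the uniform density, and a uniform cue state gives a uniform $z$. With the stated masses, the flows out of the four groups are $up$, $up$, $2up$ and $2up$, which balance. The total mass lies between $3u$ and $6u$.

(b) Under (1), $y$ has mean $-a_t\sigma_j$ and $w_i$ has mean $\beta\sigma_i$. Substitution in the Bellman equation shows that the values of waiting, cue and payoff states are

$$\frac{\gamma p_t}{1-\gamma(1-p_t)}\,v\sigma_j(\theta\beta-a_t),\qquad v(y+\theta w_j),\qquad \frac z{1+\gamma}.$$

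The last uses the fact that a uniform waiting state has mean value zero. For slow states the first fraction is $\gamma/(1+\gamma)\ge1/3$. These states have mass at least $1/6$, and all candidates vanish on them.

(c) On waiting, cue and payoff states, respectively, $PV_i$ equals

$$p_tv(\tau\beta\sigma_i-a_t\sigma_j),\qquad v\Big(\frac y\gamma+\alpha\tau w_i+\frac{(1-\alpha)\theta}{g}w_j\Big),\qquad \frac{\gamma z}{1+\gamma}.\tag{4}$$

If $a_t=\tau\beta$, then $b_{V_j}$ vanishes on waiting and payoff states. On cue states it equals $(1-\gamma\alpha)v(\theta-\tau)w_j$.

(d) Rewards are deterministic, so $\Gamma(V)=\gamma^2(\|V\|^2-\|PV\|^2)$. By (a), $\langle V_i,V_k\rangle$ depends only on the fixed parameters. By (a), (4) and the orthogonality of distinct signs, $\langle PV_i,PV_k\rangle$ is a function of the fixed parameters plus

$$v^2up\,\big[\Phi+\tau(\mathbf 1_{i=j}+\mathbf 1_{k=j})\Psi\big].$$

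The second term in brackets vanishes if $j=0$ or $\Psi=0$. □

### 7.3 Proof of Lemma 3

Consider one visible double sample. The stages of its three states have the same law under all the processes, so we condition on them. Densities are relative to uniform signs, and $j\ge1$.

*A waiting state with two exits.* This has probability $up(1+p)\le p/2$. The state is slow with conditional probability $p/(1+p)$, and $p\eta^2/(1+p)=a^2$. By (1), the visible density under $M_0$ is

$$(1+a^2yy')\prod_{i=1}^D(1+\beta^2w_iw_i').$$

Under $M_j$, the factor $(1+a^2yy')(1+\beta^2w_jw_j')$ is replaced by $1+(\beta w_j-ay)(\beta w_j'-ay')$. The former is at least $64/81$. Their difference is

$$-a\beta(w_jy'+w_j'y)-a^2\beta^2yy'w_jw_j',$$

with mean square $2a^2\beta^2+a^4\beta^4$. The conditional $\chi^2$-divergence is therefore at most $3a^2\beta^2$.

*A cue state with $k\in\{1,2\}$ exits.* These cases have total probability at most $4up\le4p/3$. Under $M_j$ the density is $\prod_{l\le k}(1+z_l(y+\theta w_j)/2)$. Under $M_0$ it is the average of this expression over $w_j$, which is at least $1/16$. The difference is $\theta w_jz_1/2$ for $k=1$, and $\theta w_j(z_1+z_2+z_1z_2y)/2$ for $k=2$. The conditional $\chi^2$-divergence is at most $12\theta^2$.

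In all other cases the conditional laws agree. In particular, a single exit from a waiting state is uniform. Hence the one-sample likelihood ratio $\zeta_j$ of $M_j$ to $M_0$ satisfies $\mathbb E_0\zeta_j^2\le1+\chi$.

Let $W_i$ collect the $i$th cue coordinates in the sample, and let $Y$ be the rest of the visible data. The formulas above show that, under $M_0$, the $W_i$ are independent given $Y$. They also show that $\zeta_j$ is a function of $(Y,W_j)$ with $\mathbb E_0[\zeta_j\mid Y]=1$. Thus $\mathbb E_0\zeta_j\zeta_k=1$ for $j\ne k$. For $n$ independent samples,

$$\mathbb E_0\Big(\frac{d\bar Q}{dQ_0}\Big)^2\le1+\frac{(1+\chi)^n-1}{D}.$$

By Jensen's inequality, $\mathrm{KL}(\bar Q,Q_0)$ is at most the logarithm of the left side. □

### 7.4 Proof of Lemma 4

Take $D=1$, $\alpha=\beta=0$, $\tau=1/2$ and $p_{\mathsf f}=1/q$, so that $g=\gamma$. Both processes have index $1$. For $\eta\le1/3$, set

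$$M_1:\ a_{\mathsf s}=a_{\mathsf f}=0,\ \ \theta=\tfrac12;\qquad\quad M_0:\ a_{\mathsf s}=\eta,\ \ a_{\mathsf f}=0,\ \ \theta^2=\tfrac14-\tfrac12\gamma^2p\eta^2 .$$

They have the same $\Phi$, and $\Psi=0$. By Lemma 2, the candidate is exact under $M_1$ and has error at least $c\eta^2$ under $M_0$. We show that every strategy using visible parts satisfies

$$\mathrm{KL}(Q_1,Q_0)\le Cnp^3q^2\eta^4.\tag{5}$$

The lemma then follows from Theorem 1 with $\eta^2=c\min\{1,\sqrt{H^3L/(q^2n)}\}$.

Call a maximal connected set of waiting nodes in a tree an *episode*. Its nodes share $(t,\sigma)$, and given $(t,\sigma)$ the calls made from them are independent and identically distributed. We may therefore draw $q$ outcomes for each episode in advance and use them in order. An episode becomes *active* at its first observed exit. At that moment we reveal the visible parts of all its remaining outcomes. This can only increase the divergence.

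We now use the chain rule for KL divergence, with expectations under $M_1$. New roots, calls at payoff states, and calls in an episode up to and including its first exit have the same conditional law under both processes. Only the revelations and the calls at cue states contribute.

*Number of active episodes.* A call at a payoff state starts an episode with probability $p$. An episode at a root has prior mean exit probability $2p/(1+pq)\le2p$. Calls without an exit only shift its posterior towards the slow type, since $p\le1/q$. So each call starts a non-root episode or activates a root episode with conditional probability at most $2p$. The expected number of active episodes is at most $2pn$.

*Cost of a revelation.* The pattern of exits among the $q$ outcomes has the same conditional law under both processes. Suppose it contains $J\ge1$ exits. The prior odds of slow to fast are $1/(pq)$ at a root and $1\le1/(pq)$ elsewhere. Given the pattern, the odds are at most

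$$\frac1{pq}\,(pq)^J(1-1/q)^{-(q-1)}\le e\,(pq)^{J-1}.$$

For $J\ge2$, the posterior probability $\omega$ of the slow type thus satisfies $\omega\le\min\{3/4,\,e\,pq\}$.

The cue coordinates are independent and uniform under both processes. The exit signs $y_1,\dots,y_J$ are uniform under $M_1$. Under $M_0$ they have density $1+\omega(\varphi-1)$, where

$$\varphi=\frac12\sum_{\sigma=\pm1}\prod_{l\le J}(1+\sigma\eta y_l).$$

For $J=1$ we have $\varphi=1$. In general, under uniform signs,

$$\mathbb E\varphi=1,\qquad \mathbb E(\varphi-1)^2=\sum_{i\ge1}\binom J{2i}\eta^{4i}\le2^J\eta^4 .$$

Since $\varphi$ is unchanged when all signs are flipped, the same holds given $y_1$. Using $-\log(1+x)\le-x+2x^2$ for $x\ge-3/4$, the divergence given the pattern is at most $2(e\,pq)^22^J\eta^4$. Exit probabilities are at most $1/q$, so the conditional mean of $2^J$ at activation is at most $2(1+1/q)^q\le2e$. Each revelation therefore costs at most $Cp^2q^2\eta^4$.

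*Calls at cue states.* The two values of $\theta$ differ by at most $p\eta^2$, and the mean of $z$ lies in $[-3/4,3/4]$. Each such call costs at most $p^2\eta^4$. A tree contains a cue state only if its root is one or it has an active episode. The expected number of such trees is at most $3pn$, and each has at most $q$ transitions.

Adding the two contributions proves (5). □

### 7.5 Proof of Lemma 6

We first record two standard PAC-Bayes inequalities. Let $Z$ be a bounded function of one observation, indexed by a countable class with a prior. Fix $\lambda>0$ and $x>0$. Each of the following holds for all $\mu$ with probability at least $1-e^{-x}$:

$$\mu(\mathbb E_m-\mathbb E)Z\le\lambda\,\mu\mathbb EZ^2+\frac{K(\mu)+x}{\lambda m}\qquad\text{if }|\lambda Z|\le1,\tag{6}$$

$$\mu(\mathbb E_m-\mathbb E)Z\le\lambda\,\mu\mathbb E_mZ^2+\frac{K(\mu)+x}{\lambda m}\qquad\text{if }|\lambda Z|\le\tfrac12.\tag{7}$$

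Indeed, on these ranges $e^s\le1+s+s^2$ and $e^{s-s^2}\le1+s$, respectively. Hence $\mathbb Ee^G\le1$ for $G=\lambda(Z-\mathbb EZ)-\lambda^2\mathbb EZ^2$, and for $G=\lambda(Z-\mathbb EZ)-\lambda^2Z^2$. Markov's inequality and the variational inequality $\mu F\le K(\mu)+\log\mu_0e^F$, with $F=m\mathbb E_mG$, give (6) and (7).

For $V,W\in\mathcal F$, let $f=W-V$ and $\bar V=(V+W)/2$, and define

$$Z_{V,W}=f(X)R+\bar V(X')\big(\gamma f(X)-f(X')\big).$$

This is antisymmetric in $(V,W)$ and bounded by $4$. By (3), $\mathbb EZ_{V,W}^2\le4\mathcal E(f)$. Stationarity gives $\mathbb E[\bar V(X')f(X')]=\langle\bar V,f\rangle$, and so

$$\mathbb EZ_{V,W}=\langle f,b_{\bar V}\rangle=\langle f,b_V\rangle-\tfrac12\mathcal E(f)\le H\|b_V\|^2-\tfrac14\mathcal E(f).$$

Let $J(\mu,\nu)$ and $\mathcal E(\mu,\nu)$ be the averages of $\mathbb E_mZ_{V,W}$ and $\mathcal E(W-V)$ under $\mu\otimes\nu$. Apply (6) with prior $\mu_0\otimes\mu_0$ and $\lambda=1/32$. With probability at least $1-e^{-x}$, for all $\mu,\nu$,

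$$J(\mu,\nu)\le pB(\mu)-\tfrac18\mathcal E(\mu,\nu)+\frac{32\,(K(\mu)+K(\nu)+x)}{m}.\tag{8}$$

Let $\hat\mu$ minimize, to within $1/m$, the nonnegative score

$$S(\mu)=\sup_\nu\Big\{J(\mu,\nu)-\frac{32K(\nu)}m\Big\}+\frac{32K(\mu)}m .$$

Put $T(\mu)=pB(\mu)+(64K(\mu)+32x)/m$. By (8), $S(\mu)\le T(\mu)$. Taking $\nu=\mu$ in $S(\hat\mu)$, and using $J(\hat\mu,\mu)=-J(\mu,\hat\mu)$ with (8), gives

$$S(\hat\mu)\ge\tfrac18\mathcal E(\mu,\hat\mu)-T(\mu).$$

Hence $\mathcal E(\mu,\hat\mu)\le16T(\mu)+8/m$. Let $\hat V$ be the mean of $\hat\mu$. The lemma follows from the convexity of $\mathcal E$. □

### 7.6 Proof of Theorem 7

The claim is immediate if $m<256H^3L'$, so assume otherwise. Apply Lemma 6 with $x=L'$ and condition on the pilot sample. Note that $|\Delta_V|\le2$ and $|\ell_V|\le4$. For both kinds of data,

$$\hat{\mathcal B}(V)-\|b_V\|^2=(\mathbb E_m-\mathbb E)\ell_V .$$

Apply (7) to $\pm(\ell_V-\ell_{\hat V})$ for each $\lambda=i\lambda_0\in\Lambda$, with $x=iL'$. Apply it also to the single functions $\pm\ell_{\hat V}$, with $\lambda_0$ and $x=L'$. Together these give $|\mu(\mathbb E_m-\mathbb E)\ell_V|\le\mathrm{pen}(\mu)$ for all $\mu$, and therefore

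$$\mu\varepsilon^2\le U(\mu)\le B(\mu)+2H^2\mathrm{pen}(\mu).\tag{9}$$

Next apply (6) to $(\ell_V-\ell_{\hat V})^2$ and to $\ell_{\hat V}^2$, with $\lambda=1/64$ and $x=L'$. This gives

$$\mu\mathbb E_m(\ell_V-\ell_{\hat V})^2\le2\mu\mathbb E(\ell_V-\ell_{\hat V})^2+\frac{64(K(\mu)+L')}m,\qquad \mathbb E_m\ell_{\hat V}^2\le2\mathbb E\ell_{\hat V}^2+\frac{64L'}m.\tag{10}$$

The total failure probability is at most $9e^{-L'}=\delta$.

It remains to bound the penalty. Write $B=B(\mu)$ and $K=K(\mu)$. We may assume $B\le4$ and $H^2K\le m$, since otherwise $U\le4$ suffices. Then $s=pB+(K+L')/m$ is at most $Cp$.

For both choices of $\ell$, equation (3) gives

$$\mathbb E(\ell_V-\ell_{\hat V})^2\le16\,\mathbb E(\Delta_V-\Delta_{\hat V})^2\le32\,\mathcal E(V-\hat V).$$

By Lemma 6 and (10), $\mu\mathbb E_m(\ell_V-\ell_{\hat V})^2\le Cs$.

For the shared part, convexity gives $(R+\gamma V(X'))^2\le p+\gamma V(X')^2$. Using stationarity,

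$$\mathbb E\Delta_V^2=\mathbb E(R+\gamma V(X'))^2-\|V\|^2-2\langle V,b_V\rangle\le p+2\|b_V\|.$$

Thus $\mu\mathbb E\Delta_V^2\le p(1+2\sqrt B)\le5p$, and

$$\mathbb E\ell_{\hat V}^2\le4\mathbb E\Delta_{\hat V}^2\le8\mu\mathbb E\Delta_V^2+16\mu\mathcal E(V-\hat V)\le Cp .$$

By (10), $\mathbb E_m\ell_{\hat V}^2\le Cp$ as well.

Choose the point of $\Lambda$ closest to $\sqrt{K/(sm)}$. The minimum in the penalty is then at most $C(\sqrt{sK/m}+K/m+\lambda_0s)$, where the last two terms cover the two ends of the grid. Since $\lambda_0p=L'/(\lambda_0m)=\sqrt{pL'/m}$ and $L'/m\le\sqrt{pL'/m}$, we obtain

$$\mathrm{pen}(\mu)\le C\Big(\sqrt{\frac{p(BK+L')}m}+\frac Km\Big).$$

Substituting in (9), with $L'\le2L$ and $m\ge n/3$, completes the proof. □
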